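# A Short Proof of the Explicit Formula for Fitzpatrick Functions of Infinite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a monotone operator $A$ on the real line with a finite graph, Gardiner and Lucet found an explicit formula for the antiderivative $F_{A,\infty}(\cdot,0)$ given by the Fitzpatrick function of infinite order. We prove it directly from the definition, by locating the crossings of consecutive lines and summing one telescoping inequality. A translation then gives $F_{A,\infty}$ on the whole plane. For a sorted graph of size $m$ and a sorted grid of size $N$, this evaluates $F_{A,\infty}$ in $O(m+N)$ operations, which removes the quadratic term from their bound. We also give a short proof of their bound for finite orders, which needs no monotonicity.

*Mathematics Subject Classification:* 47H05, 52A41, 65D99

## Introduction

The Fitzpatrick function [4] encodes a monotone operator in a convex function. Its analogues of higher order [1] are tied to cyclic monotonicity, and the one of infinite order is used in [3] to construct antiderivatives. Gardiner and Lucet [5] studied how to compute these functions on a grid when $A:\mathbb R\rightrightarrows\mathbb R$ has a graph of $m$ points. For monotone $A$ they obtained an explicit formula for $F_{A,\infty}(\cdot,0)$ [5, Proposition 3.6], which gives a linear-time algorithm. They also gave an algorithm for $F_{A,\infty}$ on a two-dimensional grid that is quadratic in $m$ [5, Proposition 2.15], and one for each finite order [5, Proposition 2.8].

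Their proof of the formula is the only earlier one we know. It starts from the closed form of the Rockafellar functions ([6, p. 145], [3, Theorem 3.14]) and maximizes over these functions through three lemmas and a final case analysis. Their quadratic algorithm combines the same closed form with the algorithms of [7, 8].

The present note needs neither that closed form nor a comparison of Rockafellar functions. We write down $m$ of the affine functions whose supremum defines $F_{A,\infty}(\cdot,0)$ and check that their maximum dominates all the others. This one argument, which uses no outside result, yields the formula, the linear-time algorithm, and an improvement of the quadratic one.

The ingredients are classical. Summing subgradient inequalities along a chain goes back to Rockafellar [10], and minimal antiderivatives are described as envelopes of affine functions in [2, Theorem 3.2 and Remark 3.3]. The chains we select are among those visible in the closed form of [3, 6]. Reading an envelope from ordered crossing points is the principle behind [7], and a similar reduction to neighbouring constraints is familiar in screening theory [9].

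Section 1 fixes notation and Section 2 treats finite orders. Section 3, which is independent of Section 2, contains the main proof and its consequences. Section 4 concludes.

## 1. Preliminary

Throughout, $A:\mathbb R\rightrightarrows\mathbb R$ has a nonempty finite graph
$$\operatorname{gph}A=\{(a_1,b_1),\dots,(a_m,b_m)\},$$
listed in lexicographic order. Abscissas may repeat, and we put $a_0=-\infty$ and $a_{m+1}=+\infty$. The operator is monotone exactly when $b_1\le\dots\le b_m$.

A grid is a product $X=X_x\times X_{x^*}$ of two nonempty sorted lists, of size $N=N_xN_{x^*}$. Running times count arithmetic operations and comparisons. An unsorted graph costs an extra $O(m\log m)$.

**Definition 1.1** ([1, 3, 10]). A *chain* of length $p\ge1$ is a sequence $c=(k_1,\dots,k_p)$ in $\{1,\dots,m\}$, with repetitions allowed. Its *value* is the affine function
$$V_c(x)=\sum_{i=1}^{p-1}(a_{k_{i+1}}-a_{k_i})\,b_{k_i}+(x-a_{k_p})\,b_{k_p}.$$
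The *Fitzpatrick function of order* $n\ge2$ is
$$F_{A,n}(x,x^*)=\max_{c\text{ of length }n-1}\big[a_{k_1}x^*+V_c(x)\big],$$
and $F_{A,\infty}=\sup_{n\ge2}F_{A,n}$. For $a\in\operatorname{Dom}A$, the *Rockafellar function* $R_{A,a}$ is the supremum of $V_c$ over the chains with $a_{k_1}=a$.

In particular,
$$F_{A,\infty}(\cdot,0)=\sup_c V_c=\max_{a\in\operatorname{Dom}A}R_{A,a}.\tag{1}$$

**Remark 1.2.** If $A$ is not monotone, then $a_k<a_{k+1}$ and $b_k>b_{k+1}$ for some $k$. Each round trip in the chain $(k,k+1,k,\dots,k+1,k)$ adds $(a_{k+1}-a_k)(b_k-b_{k+1})>0$ to its value, so $F_{A,\infty}\equiv+\infty$.

## 2. Numerical Computation for Finite Orders

This section uses the univariate Linear-time Legendre Transform.

**Fact 2.1** ([7]). *The maximum of $m$ affine functions of one variable, sorted by slope, can be evaluated on a sorted list $Y$ in $O(m+|Y|)$ time.*

Indeed, one scans the lines and keeps their current upper envelope on a stack, so that each line is pushed and popped at most once. The breakpoints are then merged with $Y$.

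**Proposition 2.2** ([5, Proposition 2.8]). *For any finite operator $A$ on $\mathbb R$ and any integer $n\ge2$, the function $F_{A,n}$ can be computed on $X$ in $O(nm^2+mN_{x^*}+N)$ time.*

*Proof.* Put $F_{A,1}(x,x^*)=xx^*$. Splitting off the last index of a chain (as in [3, Proposition 2.13]), or else the first, gives for $p\ge1$
$$F_{A,p+1}(x,x^*)=\max_k\big[F_{A,p}(a_k,x^*)+(x-a_k)b_k\big],\tag{2}$$
$$F_{A,p+1}(x,x^*)=\max_k\big[F_{A,p}(x,b_k)+a_k(x^*-b_k)\big].\tag{3}$$
Formula (2) is a maximum of $m$ lines in $x$, and (3) is a maximum of $m$ lines in $x^*$. After the $b_k$ have been sorted once, Fact 2.1 applies to both.

For $n\ge3$, tabulate $F_{A,1}$ on $\operatorname{Dom}A\times\operatorname{Ran}A$. Applying (2) $n-3$ times gives $F_{A,n-2}$ on the same set, in $O(nm^2)$ time overall. Next, (3) gives $F_{A,n-1}$ on $\operatorname{Dom}A\times X_{x^*}$ in $O(m(m+N_{x^*}))$ time. Finally, (2) gives $F_{A,n}$ on $X$ in $O(N_{x^*}(m+N_x))$ time. For $n=2$, tabulate $F_{A,1}$ on $\operatorname{Dom}A\times X_{x^*}$ and perform only the last step. □

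## 3. Antiderivatives and the Infinite Order

Assume that $A$ is monotone, and let $s$ be the number of indices $k$ with $b_k<0$. Let $c_k$ be the chain that walks from the change of sign to $k$:
$$c_k=(s+1,s+2,\dots,k)\ \text{ if }k>s,\qquad c_k=(s,s-1,\dots,k)\ \text{ if }k\le s.$$
Its value $\ell_k=V_{c_k}$ is a line of slope $b_k$. Each step of $c_k$ multiplies a nonnegative displacement by a nonnegative slope, or a nonpositive displacement by a negative slope. Hence
$$\ell_k(a_k)\ge0.\tag{4}$$

The following is the main result.

**Proposition 3.1.** *If $A$ is a finite monotone operator on $\mathbb R$, then*
$$F_{A,\infty}(\cdot,0)=\max_{1\le k\le m}\ell_k.$$
*For $0\le r\le m$ and $a_r\le x\le a_{r+1}$, the maximum at $x$ is attained at $k=r$ if $r>s$, at $k=r+1$ if $r<s$, and at some $k\in\{s,s+1\}\cap\{1,\dots,m\}$ if $r=s$.*

*Proof.* Put $f=\max_k\ell_k$. For $1\le k<m$, the lines $\ell_k$ and $\ell_{k+1}$ meet at a point $t_k\in[a_k,a_{k+1}]$:

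- If $k>s$, then $c_{k+1}$ is $c_k$ followed by $k+1$, so $t_k=a_{k+1}$ works.
- If $k<s$, then $c_k$ is $c_{k+1}$ followed by $k$, so $t_k=a_k$ works.
- If $k=s$, then $\ell_{s+1}(x)-\ell_s(x)=(x-a_{s+1})b_{s+1}-(x-a_s)b_s$ is nonpositive at $a_s$ and nonnegative at $a_{s+1}$, so it has a zero $t_s$ in $[a_s,a_{s+1}]$.

Thus $\ell_{k+1}(x)-\ell_k(x)=(b_{k+1}-b_k)(x-t_k)$, with $b_{k+1}\ge b_k$. Put $t_0=-\infty$ and $t_m=+\infty$. For $t_{k-1}\le x\le t_k$, the sequence $(\ell_j(x))_j$ is nondecreasing up to $j=k$ and nonincreasing afterwards. So
$$f=\ell_k\quad\text{on }[t_{k-1},t_k],\quad\text{an interval containing }a_k.\tag{5}$$
With the above values of $t_k$, this locates the maximum as stated.

By (5), for every $k$ and every $y\in\mathbb R$,
$$(y-a_k)b_k=\ell_k(y)-\ell_k(a_k)\le f(y)-f(a_k).\tag{6}$$
Summing (6) along any chain $c=(k_1,\dots,k_p)$, and then using (4), gives
$$V_c(x)\le f(x)-f(a_{k_1})\le f(x).$$
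Hence $\sup_cV_c\le f$. Equality holds because every $\ell_k$ is the value of a chain, and (1) finishes the proof. □

Inequality (6) says that $\operatorname{gph}A\subset\operatorname{gph}\partial f$. So the proof also shows that $F_{A,\infty}(\cdot,0)$ is an antiderivative of $A$.

The formula of [5] is Proposition 3.1 with the points grouped by abscissa. Write $\operatorname{Dom}A=\{\alpha_1<\dots<\alpha_d\}$, with $\alpha_0=-\infty$ and $\alpha_{d+1}=+\infty$. Put
$$\beta_j^-=\min A\alpha_j,\quad \beta_j^+=\max A\alpha_j,\quad j_0=\#\{j:\beta_j^-<0\},\quad j_1=\#\{j:\beta_j^+<0\}.$$

**Corollary 3.2** ([5, Proposition 3.6]). *Let $A$ be finite and monotone, and let $\alpha_i<x<\alpha_{i+1}$ with $0\le i\le d$. Then $F_{A,\infty}(x,0)=\max_aR_{A,a}(x)$ equals*
$$\begin{cases}
R_{A,\alpha_{j_1+1}}(x)=(x-\alpha_i)\beta_i^++\displaystyle\sum_{j=j_1+1}^{i-1}(\alpha_{j+1}-\alpha_j)\beta_j^+&\text{if }j_0<i,\\[3mm]
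R_{A,\alpha_{j_0}}(x)=(x-\alpha_{i+1})\beta_{i+1}^-+\displaystyle\sum_{j=i+2}^{j_0}(\alpha_{j-1}-\alpha_j)\beta_j^-&\text{if }j_0>i,\\[3mm]
\max\{(x-\alpha_i)\beta_i^+,\ (x-\alpha_{i+1})\beta_{i+1}^-\}&\text{if }j_0=i.
\end{cases}\tag{7}$$
*In the last line the undefined term is omitted when $i=0$ or $i=d$. The maximum there equals $R_{A,\alpha_i}(x)$ when the first term attains it, and $R_{A,\alpha_{i+1}}(x)$ when the second does.*

*Proof.* Choose $r$ with $a_r<x<a_{r+1}$. Then $a_r=\alpha_i$, $a_{r+1}=\alpha_{i+1}$, $a_s=\alpha_{j_0}$ and $a_{s+1}=\alpha_{j_1+1}$. Along $c_k$, steps between equal abscissas contribute zero, while $\alpha_j$ is left with slope $\beta_j^+$ when moving right and $\beta_j^-$ when moving left. So the first line of (7) is $\ell_r(x)$, and $j_0<i$ implies $r>s$. The second line is $\ell_{r+1}(x)$, and $j_0>i$ implies $r<s$.

If $j_0=i$, then $r\ge s$. For $r=s$ the two terms are $\ell_s(x)$ and $\ell_{s+1}(x)$. For $r>s$ we have $a_{s+1}=a_r$, so the first term is $\ell_r(x)\ge0$, while the second is nonpositive. Proposition 3.1 gives the value in every case.

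Finally, each expression in (7) is the value of a chain starting at the indicated abscissa $a$. When such a value equals $F_{A,\infty}(x,0)$, it also equals $R_{A,a}(x)$, by (1). □

**Remark 3.3.** In [5] the last line of (7) is split further, for $0<i<d$. If $\beta_i^+=\beta_{i+1}^-$, this common slope is nonnegative and the first term attains the maximum. Otherwise the two terms cross at
$$\bar x=\frac{\alpha_i\beta_i^+-\alpha_{i+1}\beta_{i+1}^-}{\beta_i^+-\beta_{i+1}^-},$$
the first being larger to the left of $\bar x$ and the second to the right. The label $R_{a_{j_1+1}}$ attached to the first term in [5, (9)] should read $R_{a_i}$ when $j_1=i$. The values given there are unaffected.

We now let $x^*$ vary. For $1\le k\le m$, define the partial sums
$$L_k=\sum_{j=2}^k(a_j-a_{j-1})b_{j-1},\qquad U_k=\sum_{j=2}^k(a_j-a_{j-1})b_j.$$

**Corollary 3.4.** *Let $A$ be finite and monotone, and let $(x,x^*)\in\mathbb R^2$. Put $r=\#\{k:a_k<x\}$ and $s=\#\{k:b_k<x^*\}$. Then*
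$$F_{A,\infty}(x,x^*)=\begin{cases}
a_{s+1}x^*+L_r-L_{s+1}+(x-a_r)b_r&\text{if }r>s,\\[1mm]
a_sx^*+U_{r+1}-U_s+(x-a_{r+1})b_{r+1}&\text{if }r<s,\\[1mm]
\displaystyle\max_{k\in\{s,s+1\},\,1\le k\le m}\big[a_kx^*+(x-a_k)b_k\big]&\text{if }r=s.
\end{cases}\tag{8}$$

*Proof.* Let $V_c'$ be the value of $c$ when every $b_k$ is replaced by $b_k-x^*$. The displacements along $c$ add up to $x-a_{k_1}$, so
$$a_{k_1}x^*+V_c(x)=xx^*+V_c'(x).$$
The left side is therefore maximized by the chains that Proposition 3.1 selects for the monotone operator $A-x^*$. Evaluating it on these chains gives (8). □

**Algorithm 3.5** (Fitzpatrick function of infinite order).

*Input:* sorted $\operatorname{gph}A$ and $X$. *Output:* $F_{A,\infty}$ on $X$.

1. If $b_k>b_{k+1}$ for some $k$, return $+\infty$ everywhere.
2. Compute all $L_k$ and $U_k$.
3. Merge $X_x$ with $(a_k)$ to find each $r$, and $X_{x^*}$ with $(b_k)$ to find each $s$.
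4. Evaluate (8) at every grid point.

**Corollary 3.6.** *For any finite operator on $\mathbb R$, with graph and grid sorted, Algorithm 3.5 computes $F_{A,\infty}$ on $X$ in $O(m+N)$ time. In particular, it computes $F_{A,\infty}(\cdot,0)$ on $X_x$ in $O(m+N_x)$ time. Both bounds are optimal in the worst case.*

*Proof.* Correctness follows from Remark 1.2 and Corollary 3.4. Steps 1–3 take $O(m+N_x+N_{x^*})$ time, and Step 4 takes constant time per point.

For the lower bound, $N$ values must be written. Moreover, suppose that $(a_k)$ and $(b_k)$ are strictly increasing, $x>a_m$ and $x^*<b_1$, which allows $x^*=0$. Then the value $a_1x^*+L_m+(x-a_m)b_m$ changes under a small perturbation of any single $b_k$, so every $b_k$ must be read. □

Since (7) involves only the extreme values $\beta_j^\pm$, an operator given by these values can be replaced by one with at most $2d$ points. The second bound then reads $O(d+N_x)$. Table 3.1 compares the results.

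| Function | Bound in [5] | Bound proved here |
|---|---|---|
| $F_{A,n}$ | $O(nm^2+mN_{x^*}+N)$ | the same (Proposition 2.2) |
| $F_{A,\infty}$ | $O(m^2+mN_x+N)$ | $\Theta(m+N)$ (Corollary 3.6) |
| $F_{A,\infty}(\cdot,0)$ | $\Theta(m+N_x)$ | the same (Corollary 3.6) |

Table 3.1: Worst-case time for a finite operator on $\mathbb R$, with sorted graph and grid.

## 4. Conclusion

For a finite monotone operator on the real line and a fixed $x^*$, the supremum defining $F_{A,\infty}(\cdot,x^*)$ can be restricted to $m$ chains, one ending at each point of the graph. Consecutive chains give lines that meet between consecutive abscissas, and a telescoping sum shows that no other chain does better. This recovers the formula of Gardiner and Lucet, extends it to every $x^*$, and gives a linear-time evaluation on sorted grids. The argument depends on the total ordering of the graph and does not address operators in higher dimensions.
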